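# Exact Regret of Online Scheduling with Multi-Stage Tasks When the Optimal Ratio Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform serves a stream of multi-stage tasks of many types and seeks the best ratio of total reward to total cost. Existing algorithms estimate the optimal ratio $\theta^*$ as they go. We ask what it is worth to be told $\theta^*$. This number constrains only an average over the unknown arrival distribution, yet it allows the platform to stop exploring individual types. We determine when it can stop.

A type with arrival probability $p$ must be explored until roughly the time $T$ at which $p$ exceeds both the sampling noise $T^{-1/2}$ and the total probability of the types rarer than $1/T$. Its regret over $K$ tasks has leading term $\mathcal C\log(p\min\{K,T\})$, where $\mathcal C$ is its Graves–Lai constant. We give an algorithm and lower bounds with this same constant. For every arrival distribution over heterogeneous types, the optimal total regret is $\sum_m \mathcal C_m\log^+\min\{Kp_m,1/p_m\}$, up to lower-order terms and a constant per observed type. Under power-law arrivals, the regret of an individual type has a phase transition at exponent 2.

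## 1 Introduction

In the scheduling model of [Xu *et al.*, 2025], each arriving task has a random type, each type is an unknown episodic Markov decision process (MDP), and the objective is the overall reward-to-cost ratio. The types interact through a single number. If $\theta^*$ is the optimal ratio, every task should maximize its reward minus $\theta^*$ times its cost. That paper derives its algorithm by first supposing that $\theta^*$ is known and then substituting an estimate.

Suppose $\theta^*$ really is known. The obvious approach is to run a separate learner on each type at this price. A type with arrival probability $p_m$ then incurs regret at best $\mathcal C_m\log(Kp_m)$, which grows forever.

However, $\theta^*$ is also a target against which the platform can check its performance. A type that settles on a wrong policy drags the overall ratio below $\theta^*$, so its mistake is eventually noticed without further exploration. We therefore ask:

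> *How long must each type be explored when the platform knows the optimal ratio of the whole stream, but not that of any single type?*

There are two obstacles. First, the mistakes of a rare type are hidden by fluctuations in the arrivals. Second, they are hidden by the losses of other types that are still learning. We show that most of these losses can be estimated and subtracted at negligible cost. The exception is the loss on types that have barely been seen. Our contributions are as follows.

**Algorithm Design:** We propose Learn–Release–Audit (LRA), which wraps any single-type learner with logarithmic regret. It pauses a type's learner using arrival counts alone. It then checks all paused types with one statistic, corrected by testing a small random sample of the other types.

**Theoretical Analysis:** We bound the regret of each type while preserving the leading constant of the wrapped learner (Theorem 1). We prove that both the sampling noise and the barely seen types force exploration (Theorem 2). This determines the total regret for every arrival distribution (Corollary 4).

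**Examples:** With $M$ equally likely types, $\log K$ is replaced by $\log M$, with the same constant. With $p_m\propto m^{-\alpha}$, the regret of type $m$ levels off at $\mathcal C_m\max\{1,\frac1{\alpha-1}\}\log(1/p_m)$.

## 2 Related Work

**Ratio maximization.** For known single-stage tasks and unknown arrivals, [Neely, 2021] obtains worst-case regret $\Theta(\sqrt K)$. Bounds of order $K^{3/4}$ are proved for bandit feedback in [Xu *et al.*, 2024] and for multi-stage tasks in [Xu *et al.*, 2025]. These algorithms are not given $\theta^*$. Our bounds use $\theta^*$ and are instance-dependent, so they answer a different question about the same model.

**Logarithmic regret.** Without side information, the optimal coefficient of the logarithm was identified by [Lai and Robbins, 1985; Agrawal *et al.*, 1989; Graves and Lai, 1997]. Modern treatments include [Dong and Ma, 2023; Wagenmaker and Foster, 2023]. Finite-time logarithmic bounds for MDPs appear in [Simchowitz and Jamieson, 2019; Chen *et al.*, 2025]. Lemma 4 below is the classical lower bound. The first step of Proposition 3 follows [Chernoff, 1959; Agrawal *et al.*, 1989].

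**A known optimal value.** The closest results show that knowing the best mean of a single bandit permits bounded regret [Lai and Robbins, 1984; Bubeck *et al.*, 2013; Garivier *et al.*, 2019]. Regret against an attainable target is also bounded in bandits [Michel *et al.*, 2023], and in MDPs when the target lies strictly below the optimum [Hajiabolhassan and Ortner, 2025]. The pattern of running a black-box learner and then monitoring its candidate appears in [Feng *et al.*, 2025]. These works do not determine how one target shared by many types limits the exploration of each. We obtain this dependence with its leading constant, allowing infinitely many types.

Our proofs also use the missing mass of [Good, 1953], inverse-probability weighting [Horvitz and Thompson, 1952], and moment matching [Lepski *et al.*, 1999; Cai and Low, 2011].

## 3 System Model

Types $m_1,m_2,\dots$ are drawn independently from a distribution $p$ on a finite or countable set. Type $m$ has a *model* $\mathsf M_m$ from a known class $\mathfrak M$. A model is an $H$-stage MDP on fixed finite state and action spaces, with at least two actions. Its rewards lie in $[0,1]$ and its costs in $[c_{\min},1]$, where $c_{\min}>0$. Both may be random, with finitely many values.

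After seeing $m_k$, the platform chooses a policy $\pi_k$, possibly at random, from the finite set $\Pi$ of deterministic Markov policies. It then observes the whole episode.

Fix $\theta^*>0$. The *surplus* $Z_k$ of task $k$ is its total reward minus $\theta^*$ times its total cost. It lies in $[-\theta^*H,H]$, an interval of length $B=(1+\theta^*)H$. Let $U(\mathsf M,\pi)$ be the expected surplus, and put
$$U^*(\mathsf M)=\max_\pi U(\mathsf M,\pi),\qquad \Delta(\mathsf M,\pi)=U^*(\mathsf M)-U(\mathsf M,\pi).$$
A policy is *optimal* for $\mathsf M$ if its gap $\Delta$ is zero. Write $\Delta_k=\Delta(\mathsf M_{m_k},\pi_k)$.

A *system* is an arrival distribution together with a model for each type. Its optimal ratio equals $\theta^*$ exactly when
$$\sum_m p_mU^*(\mathsf M_m)=0. \tag{1}$$
A system satisfying (1) is an *instance*. Its *heterogeneity* is $(\sum_m p_mU^*(\mathsf M_m)^2)^{1/2}$, which vanishes only if every type has optimal ratio $\theta^*$ on its own. The scheduler knows $\theta^*$. It does not know $p$, the models or $K$.

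**Regret:** The regret of type $m$ is
$$\mathrm{Reg}_m(K)=\mathbb E\sum_{k\le K}\mathbf 1\{m_k=m\}\Delta_k .$$
By (1), $\sum_m\mathrm{Reg}_m(K)=-\mathbb E\sum_{k\le K}Z_k$. Hence the regret $K|\theta^*-\theta^\pi|$ of [Xu *et al.*, 2025] equals $\sum_m\mathrm{Reg}_m(K)$ divided by the average expected cost per task, which lies in $[Hc_{\min},H]$.

As usual, lower bounds must exclude lucky guessing. A scheduler is *consistent* if, for every finite $\mathcal L\subset\mathfrak M$ and $\varepsilon>0$, there is a $C$ such that
$$\mathrm{Reg}_m(K)\le C(1+Kp_m)^\varepsilon$$
for all $m$, all $K$ and all instances with models in $\mathcal L$.

**Single-Type Learners:** A *learner* interacts with one unknown model and is not told its horizon. Let $\mathrm{reg}(\mathsf M,n)$ be its expected total gap over $n$ episodes.

Write $\mathsf M^\pi$ for the law of an episode under $\pi$. Let $\mathrm{Alt}(\mathsf M)$ consist of the models $\mathsf N\in\mathfrak M$ such that every optimal policy $\pi$ of $\mathsf M$ satisfies $\mathsf N^\pi=\mathsf M^\pi$ but is not optimal for $\mathsf N$. The *Graves–Lai constant* is
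$$\mathcal C(\mathsf M)=\inf_{\eta\ge0}\Big\{\sum_\pi\eta_\pi\Delta(\mathsf M,\pi):\ \sum_\pi\eta_\pi\mathrm{KL}(\mathsf M^\pi\|\mathsf N^\pi)\ge1\ \ \forall\,\mathsf N\in\mathrm{Alt}(\mathsf M)\Big\}, \tag{2}$$
with $0\cdot\infty=0$. It is finite by Pinsker's inequality. Put $\mathcal C_m=\mathcal C(\mathsf M_m)$. A learner is *asymptotically optimal* if $\limsup_n\mathrm{reg}(\mathsf M,n)/\log n\le\mathcal C(\mathsf M)$ for every $\mathsf M\in\mathfrak M$.

**Missing Mass:** Define
$$\mu(t)=\sum_{l:\,p_l<1/t}p_l,\qquad \phi(t)=t^{-1/2}+\mu(t).$$

## 4 Algorithm Design

By (1), the shortfall $-\sum_k Z_k$ over $L$ tasks equals their total gap, up to noise of order $\sqrt L$. A type that keeps a wrong policy contributes order $Lp_m$. LRA removes the other contributions as far as possible, so that this one becomes visible.

### 4.1 Learning and Releasing

Each type has its own copy of a base learner. Round $j=1,2,\dots$ consists of an *audit block* and then a *probe block*, each of $L=2^j$ tasks. In each round, a type is either *learning* or *released*. The learner of a released type is paused.

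Release depends only on arrivals. This matters because a rule based on the learner's performance could prolong precisely its bad runs.

### 4.2 Correcting the Audit

The learning types may together lose much more than $\sqrt L$. Testing all of them would spoil their leading constants, so we test a random fraction $j^{-4}$ and reweight.

A *test* in round $j$ runs each policy on $j^2$ tasks of one type, using $h=|\Pi|j^2$ tasks in total. From the empirical mean surpluses $\hat U$, it forms
$$\hat\Pi=\{\pi:\hat U(\pi)\ge\max\hat U-j^{-1/4}\}.$$
Its *winner* $\pi^\circ$ is the first element of $\hat\Pi$ in a fixed order. Its gap estimates are
$$\hat\Delta(\pi)=\big(\hat U(\pi^\circ)-\hat U(\pi)\big)\mathbf 1\{\pi\notin\hat\Pi\}. \tag{3}$$
Unfinished tests are dropped at the end of the round. A base learner sees only the episodes that it chose itself.

**Algorithm 1: LRA.** Initially all types are learning. In round $j$:

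1. **Learning types** follow their base learners, with one exception. Each is *probed* independently with probability $j^{-4}$, in which case its first $h$ tasks in the probe block form a test.

2. **Released types** use their most frequent policy from the previous audit block if the previous round passed. Otherwise they run a test and then use its winner.

3. **Classification.** At the end of the round, let $N_l$ count the arrivals of type $l$ in the audit block. A type is *light* if it has fewer than $h$ arrivals in the probe block. It is *medium* if it is learning, is not light, and has $N_l\le\sqrt L$. Put $\ell=\sum_{l\text{ light}}N_l$.

4. **Audit.** With both sums taken over the audit block, compute
$$Y=-\sum_kZ_k-j^4\sum_{k:\ m_k\text{ medium and probed}}\hat\Delta_{m_k}(\pi_k).$$
The round *passes* if $Y\le j^6(\sqrt L+\ell)$.

5. **Release.** Type $m$ is released in round $j+1$ if $N_m>j^7(\sqrt L+\ell)$. Otherwise it is learning.

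## 5 Theoretical Results

**Theorem 1.** *Consider an instance in which every positive gap is at least $g$, and suppose the base learner satisfies $\mathrm{reg}(\mathsf M_l,n)\le\Gamma\log(1+n)$ for all $l,n$. There is a constant $C=C(g,\Gamma,B,|\Pi|)$ with the following property. For any $m$ and $K$, let*
$$T=\sup\{t\in[3,K]:\ \phi(t)>p_m/\log^8t\},$$
*with $T=3$ if the set is empty. If $a,b\ge0$ and $\mathrm{reg}(\mathsf M_m,n)\le a\log(1+n)+b$ for all $n$, then LRA satisfies*
$$\mathrm{Reg}_m(K)\le a\log\big(1+p_m\min\{K,\ CT\log^3T\}\big)+b+C .$$

LRA does not know $g$ or $\Gamma$, and optimal policies need not be unique. With an asymptotically optimal base learner, LRA is consistent and we may take $a=\mathcal C_m+\varepsilon$.

The lower bound has one part for each term of $\phi$. The second part uses *decoy* models $\mathsf D_x$, for rational $x\in[0,1]$. At the first stage of $\mathsf D_x$, action 1 gives a Bernoulli$(1/2)$ reward and the other actions give Bernoulli$(x)$ rewards. All later rewards are 0, all costs are 1, and the state is fixed.

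**Theorem 2.** *Fix a consistent scheduler, a finite $\mathcal L\subset\mathfrak M$, a model $\mathsf M\in\mathcal L$ and $\sigma>0$. Take any sequence of instances with models in $\mathcal L$ and heterogeneity at least $\sigma$. In each, choose a type $m$ with model $\mathsf M$ and integers $t\le K$, such that $p_mt\to\infty$.*

*(a) If $t\le p_m^{-2}$, then*
$$\mathrm{Reg}_m(K)\ge(\mathcal C(\mathsf M)-o(1))\log(p_mt).$$

*(b) Suppose $t\ge p_m^{-2}$, $\mu(t)/p_m\to\infty$, and $\mathfrak M$ contains the decoys. Fix $\varepsilon\in(0,1)$. By changing the models of other types of total probability $O(p_m)$, and multiplying the arrival probabilities by factors $1+o(1)$, one obtains instances with*
$$\mathrm{Reg}_m(K)\ge\big((1-\varepsilon)\mathcal C(\mathsf M)-o(1)\big)\log(p_mt).$$

The leading constants therefore agree whenever the class has an asymptotically optimal learner. For Bernoulli bandits with unit costs, KL-UCB is one [Garivier and Cappé, 2011]. The next result supplies one for multi-stage tasks, including the class of all models with rational parameters.

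**Proposition 3.** *Every countable class $\mathfrak M$ has an asymptotically optimal learner.*

The missing mass drops out of the total regret. Define
$$\Lambda_m=\log^+\min\{Kp_m,1/p_m\},\qquad D=\sum_m\min\{1,Kp_m\}.$$
Here $D$ is within a constant factor of the expected number of distinct types observed.

**Corollary 4.** *Fix a finite $\mathcal L\subset\mathfrak M$ and $\sigma,\varepsilon>0$. On instances with models in $\mathcal L$, LRA with an asymptotically optimal base learner satisfies*
$$\sum_m\mathrm{Reg}_m(K)\le\sum_m(\mathcal C_m+\varepsilon)\Lambda_m+O(D).$$
*If the heterogeneity is at least $\sigma$, every consistent scheduler satisfies*
$$\sum_m\mathrm{Reg}_m(K)\ge\sum_m(\mathcal C_m-\varepsilon)\Lambda_m-O(D).$$
*The implied constants depend on neither $p$ nor $K$.*

### 5.1 Proof of Theorem 1

Sample the following independently in advance: the arrivals, the probe coins, an infinite run of each type's base learner, and the test outcomes for every type and round. This does not change the law of the process.

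In Sections 5.1 and 5.2, implied constants and the meaning of "large $j$" depend only on $(g,\Gamma,B,|\Pi|)$. Let $G$ be the total gap of the non-medium tasks in the audit block of round $j$.

**Lemma 1.** *For large $j$, the following event $\mathcal E_j$ has probability at least $1-L^{-2}$: every test completed in round $j$ returns the true set of optimal policies, and $|Y-G|\le j^6\sqrt L/2$.*

**Lemma 2.** *For large $j$, on $\mathcal E_{j-1}\cap\mathcal E_j$, released types use suboptimal policies in round $j$ only during tests. Moreover, round $j$ fails with probability $O(j^{-5})$.*

**Lemma 3.** *Let $\nu$ be the number of calls to the base learner of type $m$ during the first $K$ tasks. Then $\mathbb E\nu\le p_m\min\{K,CT\log^3T\}$.*

We split the regret of type $m$ into the part incurred by its base learner and the remainder.

The count $\nu$ depends only on arrivals and probe coins, so it is independent of the learner's run. By Jensen's inequality, the first part is
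$$\mathbb E\,\mathrm{reg}(\mathsf M_m,\nu)\le a\log(1+\mathbb E\nu)+b .$$

By Lemmas 1 and 2, the remainder in a large round $j$ is at most
$$\underbrace{Bh\,j^{-4}}_{\text{probe}}+\underbrace{Bh\cdot O(j^{-5})}_{\text{test after a failure}}+\underbrace{2LB\cdot O(L^{-2})}_{\text{outside }\mathcal E_{j-1}\cap\mathcal E_j}=O(j^{-2}).$$
This is summable, and the earlier rounds cost a constant. Lemma 3 completes the proof. ∎

### 5.2 Analysis of the Audit

We use two Chernoff bounds. If $S$ is a sum of independent $[0,1]$-valued variables, then
$$\Pr(S\ge2\mathbb ES+u)\le e^{-u},\qquad \Pr(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}. \tag{4}$$

Fewer than $4L$ tasks arrive by the end of round $j$. Let $F_l$ count the suboptimal episodes among the first $4L$ in the presampled run of type $l$. The $F_l$ are independent of each other and of the arrivals, and
$$\mathbb EF_l\le\Gamma\log(1+4L)/g=O(j). \tag{5}$$
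Whether a type is released, light or medium is determined by the arrivals.

**Proof of Lemma 1.** We control three sources of error.

*Tests.* Suppose $2j^{-1/4}<g$. A test returns the optimal set whenever all its means are within $j^{-1/4}/2$ of their expectations. At most $2L$ types appear in the round. By Hoeffding's inequality, the probability that some completed test is wrong is at most $4L|\Pi|\exp(-j^{3/2}/(2B^2))$.

*Sampling noise.* By (1), the variables $Z_k+\Delta_k$ are martingale differences bounded by $2B$. Azuma's inequality, applied to the audit block, gives
$$\Big|\sum_k(Z_k+\Delta_k)\Big|\le j\sqrt L \tag{6}$$
except with probability $2\exp(-j^2/(8B^2))$.

*The correction.* For a medium type $l$, let $G_l$ be its total gap in the audit block and $w_l$ its number of suboptimal tasks there. Then $w_l\le\min\{N_l,F_l\}$.

Given the arrivals, the variables $\min\{N_l,F_l\}^2/L$ of the medium types are independent and lie in $[0,1]$. Their total mean is at most $\sum_lN_l\,\mathbb EF_l/L=O(j)$. Hence, by (4),
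$$\sum_{l\text{ medium}}w_l^2=O(jL) \tag{7}$$
except with probability $e^{-3j}$.

Define $\tilde\Delta_l$ as in (3), but with the true optimal set in place of $\hat\Pi$, including in the choice of $\pi^\circ$. This estimate is unbiased, is bounded by $B$ in absolute value, and vanishes on optimal policies. It equals $\hat\Delta_l$ when the test is correct.

Condition on the arrivals and on the history through the audit block. The variables
$$X_l=j^4\,\mathbf 1\{l\text{ probed}\}\sum_{k\text{ in the audit block},\ m_k=l}\tilde\Delta_l(\pi_k),\qquad l\text{ medium},$$
are then independent, with mean $G_l$ and $|X_l|\le Bj^4w_l$. Under (7), Hoeffding's inequality gives
$$\Big|\sum_{l\text{ medium}}(X_l-G_l)\Big|\le j^6\sqrt L/4 \tag{8}$$
except with probability $2\exp(-\Omega(j^3))$.

Every probed medium type completes its test, because it is not light. Thus, when all tests are correct, (6) and (8) give $|Y-G|\le j\sqrt L+j^6\sqrt L/4$. For large $j$, this is at most $j^6\sqrt L/2$, and the exceptional probabilities sum to at most $L^{-2}$. ∎

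**Proof of Lemma 2.** Suppose $\mathcal E_j$ holds, round $j$ passes, and $m$ is released for round $j+1$. Then $N_m>\sqrt L$, so $m$ is not medium. Its most frequent policy $\pi$ satisfies
$$\frac{N_m}{|\Pi|}\Delta(\mathsf M_m,\pi)\le G\le2j^6(\sqrt L+\ell)<\frac{2N_m}{j}.$$
For $j>2|\Pi|/g$, this forces $\pi$ to be optimal. Applying this to round $j-1$, and noting that test winners are optimal on $\mathcal E_j$, proves the first claim.

A non-medium type is light, released, or a learning type with $N_l>\sqrt L$. There are at most $\sqrt L$ types of each of the last two kinds. So on $\mathcal E_{j-1}\cap\mathcal E_j$,
$$G\le B\ell+Bh\sqrt L+B\sum_{l:\,N_l>\sqrt L}F_l .$$
On the same event, failure implies $G>j^6(\sqrt L/2+\ell)$. For large $j$, the last term above must then exceed $j^6\sqrt L/4$. Its mean is $O(j\sqrt L)$ by (5). Markov's inequality and Lemma 1 give the second claim. ∎

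**Proof of Lemma 3.** Clearly $\mathbb E\nu\le Kp_m$. Take a large $j$ such that round $j+1$ begins within the first $K$ tasks, and put $t=L/j^3$. Suppose $t>T$. Since $t\le K$ and $\log t\ge j/2$, we have $\phi(t)\le256p_m/j^8$. In particular, $Lp_m\ge\sqrt L$.

By (4), the following hold together with probability at least $1-L^{-2}$:

- None of the at most $t$ types with $p_l\ge1/t$ is light. Each has at least $j^3\ge2h$ expected arrivals in the probe block.
- The other types have at most $2L\mu(t)+\sqrt L$ arrivals in the audit block.
- $N_m\ge Lp_m/2$.

In that case,
$$j^7(\sqrt L+\ell)\le2j^7L\phi(t)\le512Lp_m/j<N_m,$$
so $m$ is released in round $j+1$. The arrivals in that round are independent of the release decision. These rounds therefore contribute at most $\sum_j4Lp_m\cdot L^{-2}=O(p_m)$ to $\mathbb E\nu$.

For all other rounds, either $j$ is bounded or $2^j/j^3\le T$. Together they contain $O(T\log^3T)$ tasks. ∎

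### 5.3 Proof of Theorem 2

We turn the scheduler into a single-type learner that has no side information, and then apply the classical bound in the following form.

**Lemma 4.** *Take a sequence of learners and horizons $n\to\infty$ with $\mathrm{reg}(\mathsf N,n)\le n^{o(1)}$ for each $\mathsf N\in\mathfrak M$. Then $\liminf\mathrm{reg}(\mathsf M,n)/\log n\ge\mathcal C(\mathsf M)$.*

*Proof.* Let $n_\pi$ be the expected number of uses of $\pi$ under $\mathsf M$, and fix $\mathsf N\in\mathrm{Alt}(\mathsf M)$. Consider the event that at least half the episodes use policies optimal for $\mathsf M$. By Markov's inequality, it has probability $1-o(1)$ under $\mathsf M$ and at most $n^{-1+o(1)}$ under $\mathsf N$. The chain rule and data processing give
$$\sum_\pi n_\pi\mathrm{KL}(\mathsf M^\pi\|\mathsf N^\pi)\ge(1-o(1))\log n.$$
Optimal policies contribute zero to this sum.

If the liminf is finite, pass to a subsequence attaining it along which $n_\pi/\log n$ converges for every suboptimal $\pi$. Adding any $\delta>0$ to each limit gives a feasible point of (2), including for alternatives with infinite divergence. Let $\delta\to0$. ∎

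Changing one model breaks (1). We restore it by adjusting the arrivals. Given values $u_l\in[-\theta^*H,H]$ with mean $\beta$ and variance $v\ge\sigma^2/2$ under $p$, define the *tilt*
$$p'_l=p_l\big(1-\beta(u_l-\beta)/v\big). \tag{9}$$
For small $|\beta|$, this is a distribution with $\sum_lp'_lu_l=0$ and $p'_l/p_l=1+O(|\beta|)$. In particular, taking $u_l=U^*(\mathsf M_l)$ turns a system into an instance. We then call $\beta$ the *imbalance* of the system.

**Lemma 5.** *Suppose $n\to\infty$ and $s\beta^2\log n\le\omega$, where $0<\omega\to0$. Every $[0,Bn]$-valued function $X$ of the first $s$ tasks satisfies*
$$\mathbb E_pX\le e^{\omega^{1/4}}\,\mathbb E_{p'}X+B/n$$
*once $n$ is large and $\omega$ is small in terms of $B$ and $\sigma$.*

*Proof.* The log-likelihood ratio of the two processes is $\sum_{k\le s}\log(p_{m_k}/p'_{m_k})$. Under $p$, its terms are independent, have size $O(|\beta|)$, and have mean $O(\beta^2)$. By Hoeffding's inequality, it exceeds $\omega^{1/4}$ with probability at most $\exp(-\Omega(\omega^{-1/2}\log n))\le n^{-2}$. Split the expectation on this event. ∎

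**The embedded learner.** Given a system, a type $m$ and an integer $s$, put $n=\lfloor sp_m/2\rfloor$. The embedded learner runs the scheduler on a synthetic stream. It draws the arrivals from $p$, simulates all other types, and sends the tasks of type $m$ to its real environment $\mathsf N$.

Let $X$ be the total gap of the first $n$ tasks of type $m$, counting only those among the first $s$ arrivals. By (4),
$$\mathrm{reg}(\mathsf N,n)\le\mathbb EX+Bne^{-n/4}. \tag{10}$$
In any instance, $\mathbb EX\le\mathrm{Reg}_m(s)$.

**Part (a).** The assumptions imply $p_m\to0$. Take $s=\lfloor t/\log^2(p_mt)\rfloor$, so that $\log n\sim\log(p_mt)$.

Fix $\mathsf N\in\mathfrak M$ and use it as the model of type $m$. The resulting system has imbalance $|\beta|\le Bp_m$ and variance at least $\sigma^2-O(p_m)$. Since $tp_m^2\le1$, we have $s\beta^2\log n\to0$. The tilted system is an instance with models in the finite set $\mathcal L\cup\{\mathsf N\}$. Consistency, Lemma 5 and (10) now give $\mathrm{reg}(\mathsf N,n)\le n^{o(1)}$.

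Lemma 4 therefore applies. For $\mathsf N=\mathsf M$, the simulated system is the original instance, so
$$(\mathcal C(\mathsf M)-o(1))\log n\le\mathrm{reg}(\mathsf M,n)\le\mathrm{Reg}_m(K)+o(1).$$

**Part (b).** At this longer time scale, a tilt of size $p_m$ could be detected. We instead hide the compensation in rare types.

*Step 1: decoy distributions.* Put $s=\lfloor t^{1-\varepsilon/2}\rfloor$ and $d=\lceil6/\varepsilon\rceil$. For $z\in[-1,1]$, let $q_z$ give the point $x=i/(2d+1)$ probability
$$2^{-(d+1)}\binom{d+1}{i}\big(1+z(-1)^{d+1-i}\big),\qquad i=0,\dots,d+1 .$$
A finite difference of order $d+1$ annihilates polynomials of degree at most $d$. Hence $q_z$ is a distribution whose first $d$ moments do not depend on $z$.

We have $U^*(\mathsf D_x)=\max\{x,1/2\}-\theta^*H$, and only $i=d+1$ gives $x>1/2$. Thus, for some $\bar u$,
$$\mathbb E_{q_z}U^*(\mathsf D_x)=\bar u+z\gamma,\qquad\gamma=\frac{2^{-(d+1)}}{4d+2}.$$

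*Step 2: the learner.* Since $\mu(t)/p_m\to\infty$, we have $p_m\to0$. We can choose a finite set $\mathcal T$ of types with $p_l<1/t$ whose total probability lies between $2Bp_m/\gamma$ and $3Bp_m/\gamma$. This set does not contain $m$.

Apply (9) with $u_l=\bar u$ on $\mathcal T$ and $u_l=U^*(\mathsf M_l)$ elsewhere. This gives a distribution $\bar p=(1+O(p_m))p$ under which these values have mean zero. Our learner draws $x_l\sim q_0$ independently for $l\in\mathcal T$ and assigns model $\mathsf D_{x_l}$ to type $l$. It then runs the embedding with arrivals $\bar p$ and $n=\lfloor s\bar p_m/2\rfloor$.

*Step 3: hiding the change.* For a real environment $\mathsf N$, set
$$z=\frac{\bar p_m\,(U^*(\mathsf M)-U^*(\mathsf N))}{\gamma\,\bar p(\mathcal T)}\in[-1,1].$$
The probability that some type in $\mathcal T$ occurs more than $d$ times in $s$ arrivals is at most
$$\sum_{l\in\mathcal T}(s\bar p_l)^{d+1}\le s(2s/t)^d=O(t^{-2}).$$
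Every other history has a probability that is a polynomial of degree at most $d$ in each $x_l$. Its averages under $q_0$ and $q_z$ are therefore equal. Since $n\le t$, it follows that $\mathbb E_{q_0}X\le\mathbb E_{q_z}X+o(1)$.

*Step 4: restoring (1).* Under $q_z$, the imbalance of the random system has mean zero, by the choice of $z$. Also $\sum_{l\in\mathcal T}\bar p_l^2\le2/t$. Hoeffding's inequality gives $|\beta|\le t^{-1/2}\log t$ except with probability $O(t^{-2})$, and the exceptional draws contribute $o(1)$ to $\mathbb EX$.

For all other draws, the variance is at least $\sigma^2/2$ and $s\beta^2\log n\le t^{-\varepsilon/2}\log^3t\to0$. Lemma 5 and (10) yield
$$\mathrm{reg}(\mathsf N,n)\le(1+o(1))\max\mathrm{Reg}_m(s)+o(1), \tag{11}$$
where the maximum is over the tilted instances arising from these draws.

Their models lie in one finite set, consisting of $\mathcal L$, $\mathsf N$ and $d+2$ decoys. By consistency, (11) is at most $n^{o(1)}$, so Lemma 4 applies. Taking $\mathsf N=\mathsf M$ in (11) gives an instance of the required form with $\mathrm{Reg}_m(K)\ge(\mathcal C(\mathsf M)-o(1))\log n$. Finally, $p_mt\ge\sqrt t$ implies $\log n\ge(1-\varepsilon)\log(p_mt)-O(1)$. ∎

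### 5.4 Proof of Proposition 3

Identify models that have the same episode law under every policy.

**Finitely many models.** Fix a finite subclass and $\varepsilon\in(0,1)$. For each of its models $\mathsf N$, choose a strictly positive feasible vector $\eta^{\mathsf N}$ for the corresponding program (2), with value at most $\mathcal C(\mathsf N)+\varepsilon$.

At episode $i$, let $\mathsf N$ maximize the likelihood in the subclass. If its likelihood is at least $i^{1+\varepsilon}$ times that of every member of $\mathrm{Alt}(\mathsf N)$ in the subclass, *exploit* by choosing a uniformly random optimal policy of $\mathsf N$. Otherwise *explore* by choosing a policy with probabilities proportional to $\eta^{\mathsf N}$.

Let the true model $\mathsf M$ belong to the subclass. Exploiting with guess $\mathsf M$ costs nothing. Three cases remain.

*A wrong guess $\mathsf N$, where the chosen policy has positive probability of distinguishing $\mathsf N$ from $\mathsf M$.* This includes all exploration with a wrong guess. The square root of the likelihood ratio of $\mathsf N$ to $\mathsf M$ is a nonnegative supermartingale starting at 1. At each such episode it is at least 1, and its conditional mean shrinks by a fixed factor $\rho<1$. The expected number of these episodes is thus at most $1/(1-\rho)$ for each $\mathsf N$.

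*Exploiting with a wrong guess $\mathsf N$ that agrees with $\mathsf M$ on all optimal policies of $\mathsf N$.* These policies have a common value under $\mathsf M$. So regret occurs only if $\mathsf M\in\mathrm{Alt}(\mathsf N)$. The likelihood ratio must then be at least $i^{1+\varepsilon}$, which has probability at most $i^{-1-\varepsilon}$. This is summable.

*Exploring with guess $\mathsf M$.* Write $|\eta|=\sum_\pi\eta^{\mathsf M}_\pi$. Against each alternative, these episodes give i.i.d. log-likelihood increments in favor of $\mathsf M$, bounded below and with mean at least $1/|\eta|$. The first $k$ increments sum to less than $(1-\varepsilon)k/|\eta|$ with probability $e^{-\Omega(k)}$.

The likelihood ratio of the alternative to $\mathsf M$, over all other episodes, is a nonnegative supermartingale. It ever exceeds $e^u$ with probability at most $e^{-u}$. Hence more than $k$ such explorations occur by episode $n$ with probability at most
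$$O\big(e^{-\Omega(k)}+n^{1+\varepsilon}e^{-(1-\varepsilon)k/|\eta|}\big).$$
Their expected number is at most $\frac{1+\varepsilon}{1-\varepsilon}|\eta|\log n+O(1)$, and each has conditional expected gap at most $(\mathcal C(\mathsf M)+\varepsilon)/|\eta|$. Altogether,
$$\mathrm{reg}(\mathsf M,n)\le\tfrac{1+\varepsilon}{1-\varepsilon}(\mathcal C(\mathsf M)+\varepsilon)\log n+O(1). \tag{12}$$

**Countably many models.** Let $A_J$ be this learner for the first $J$ models, with $\varepsilon=1/(2J)$. Let $b_J\ge0$ bound its additive term in (12). Choose times $1=t_1<t_2<\cdots$ with
$$\log t_i\ge i\,(t_{i-1}+b_1+\dots+b_i)\qquad(i\ge2).$$
Divide them into consecutive groups of sizes $1,2,3,\dots$. Start a fresh copy of $A_J$ at a uniformly random time from group $J$.

Suppose $t_i\le n<t_{i+1}$, with $t_i$ in group $J$. The episodes before $t_{i-1}$ cost at most $Bt_{i-1}=o(\log n)$. The later episodes belong to one run, or to two if $t_i$ was selected, which has probability $1/J$. Each run is of $A_{J-1}$ or $A_J$, so by (12) it costs at most $(\mathcal C(\mathsf M)+o(1))\log n$ in expectation. Since $J\to\infty$, the claim follows. ∎

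### 5.5 Proof of Corollary 4

Types with $Kp_m<1$ have $\Lambda_m=0$ and total regret at most $BD$. There are at most $D$ other types.

For the upper bound, fix one of these and put $y=\max\{1/p_m,D\}$. For $t\le K$, we have $\mu(t)\le D/t$. Hence $\phi(t)>p_m/\log^8t$ implies $p_mt\le4y\log^{16}t$. This also gives $t\le4y^2\log^{16}t$, so $\log t=O(\log 2y)$. Consequently $p_mT\log^3T=O(y^{1+\delta})$ for any fixed $\delta>0$.

Since $\log y\le\log(1/p_m)+p_mD$, Theorem 1 gives
$$\mathrm{Reg}_m(K)\le(\mathcal C_m+\delta)(1+\delta)(\Lambda_m+p_mD)+O(1).$$
Sum over $m$ and choose $\delta$ small.

For the lower bound, apply Theorem 2(a) with $t=\min\{K,\lfloor p_m^{-2}\rfloor\}$. Since it holds along every sequence, there is a constant $\Lambda_0$ such that $\mathrm{Reg}_m(K)\ge(\mathcal C_m-\varepsilon)\Lambda_m$ whenever $\Lambda_m\ge\Lambda_0$. The other types contribute $O(D)$ to $\sum_m\mathcal C_m\Lambda_m$. ∎

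## 6 Examples

We evaluate the bounds in the two application areas considered by [Xu *et al.*, 2025]. The models come from a fixed finite set, the heterogeneity is bounded below, and the base learner is asymptotically optimal. Where the missing mass dominates, optimality is meant in the local sense of Theorem 2(b).

### 6.1 Sale Promotion Scenario

Suppose product popularity follows a power law, $p_m\propto m^{-\alpha}$ with $\alpha>1$. Then $\mu(t)\asymp t^{-(\alpha-1)/\alpha}$. Every product has bounded regret, although new products appear forever. As $m\to\infty$, the optimal value is
$$\sup_K\mathrm{Reg}_m(K)=(\mathcal C_m+o(1))\log\frac1{p_m}\times\begin{cases}1,&\alpha\ge2,\\ 1/(\alpha-1),&1<\alpha<2.\end{cases}$$
The upper bound is Theorem 1. For the lower bound, use Theorem 2(a) with $t=\lfloor p_m^{-2}\rfloor$, or Theorem 2(b) with $t=\lfloor p_m^{-\alpha/(\alpha-1)}/\log(1/p_m)\rfloor$. Below exponent 2, the long tail of the catalogue forces extra exploration of the more popular products.

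### 6.2 Cloud Computing Scenario

Suppose there are $M$ equally likely job types. As $M\to\infty$, each has optimal regret $(\mathcal C_m+o(1))\log M$, uniformly over $K\ge M^2$. Separate learners pay $\mathcal C_m\log(K/M)$ to leading order. Thus checking performance against $\theta^*$ gives no leading-order gain during the first $M^2$ jobs, and removes all leading-order growth afterwards.

Now add one popular type with probability $M^{-\kappa}$, where $0<\kappa<1$. The missing mass falls from nearly 1 to 0 at time about $M$. For $K\ge M^2$, the optimal regret of the popular type is therefore
$$(\mathcal C_m+o(1))\max\{\kappa,1-\kappa\}\log M .$$
This is smallest at arrival probability $M^{-1/2}$. A rarer type is limited by sampling noise, while a more frequent type must keep exploring until the others have been seen.

## 7 Conclusion

Knowing the optimal ratio leaves the Graves–Lai constant of each type unchanged and shortens the horizon to which it applies. The new horizon is set by the sampling noise and the missing mass of the arrival distribution.

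The results concern leading terms. LRA enumerates policies and its additive constant is very large, so a practical version remains to be found. The bounds for an individual type can also differ when $\mu(t)$ stays within logarithmic factors of $p_m$ over a long range of times. This does not affect Corollary 4.

## References

[Agrawal *et al.*, 1989] R. Agrawal, D. Teneketzis, and V. Anantharam. Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: Finite parameter space. *IEEE Transactions on Automatic Control*, 34(3), 1989.

[Bubeck *et al.*, 2013] S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. In *COLT*, 2013.

[Cai and Low, 2011] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

[Chen *et al.*, 2025] S. Chen, R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521, 2025.

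[Chernoff, 1959] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3), 1959.

[Dong and Ma, 2023] K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. In *ICLR*, 2023.

[Feng *et al.*, 2025] Q. Feng, T. Ma, and R. Zhu. Satisficing regret minimization in bandits. In *ICLR*, 2025.

[Garivier and Cappé, 2011] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *COLT*, 2011.

[Garivier *et al.*, 2019] A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 2019.

[Good, 1953] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

[Graves and Lai, 1997] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3), 1997.

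[Hajiabolhassan and Ortner, 2025] H. Hajiabolhassan and R. Ortner. Online regret bounds for satisficing in Markov decision processes. *Mathematics of Operations Research*, 2025.

[Horvitz and Thompson, 1952] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47, 1952.

[Lai and Robbins, 1984] T. L. Lai and H. Robbins. Optimal sequential sampling from two populations. *Proceedings of the National Academy of Sciences*, 81, 1984.

[Lai and Robbins, 1985] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

[Lepski *et al.*, 1999] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[Michel *et al.*, 2023] T. Michel, H. Hajiabolhassan, and R. Ortner. Regret bounds for satisficing in multi-armed bandit problems. *Transactions on Machine Learning Research*, 2023.

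[Neely, 2021] M. J. Neely. Fast learning for renewal optimization in online task scheduling. *Journal of Machine Learning Research*, 22, 2021.

[Simchowitz and Jamieson, 2019] M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *NeurIPS*, 2019.

[Wagenmaker and Foster, 2023] A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. In *COLT*, 2023.

[Xu *et al.*, 2024] Y. Xu, S. Wang, H. Guo, X. Liu, and Z. Shao. Learning to schedule online tasks with bandit feedback. In *AAMAS*, 2024.

[Xu *et al.*, 2025] Y. Xu, H. Guo, Z. Shao, and X. Liu. No regret reinforcement learning algorithms for online scheduling with multi-stage tasks. In *IJCAI*, 2025.
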